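# A CONVERSE TO THE SHERMAN MORRISON WOODBURY IDENTITY FOR MATRICES OF ARBITRARY RANK WITH APPLICATION TO CENTERING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Operations $F(X_1,\dots,X_g)$ on complex Hermitian matrices of all sizes are considered, where $F$ respects direct sums and unitary similarity but need not be continuous. It is shown that $F$ obeys an update identity of Sherman-Morrison-Woodbury type, of order independent of the size, if and only if $F$ is a finite formula in linear combinations, products, adjoints and Moore-Penrose inverses. Suppose only that a rank one change of $X_i$ changes $F$ by rank at most $C_i$. Then, at generic tuples of all large sizes, $F=cL^{-1}b$ for one linear pencil $L$ whose $i$-th coefficient has rank at most $C_i$. If $F$ is also continuous, such a representation holds at every tuple. Without continuity, the rank condition alone need not give a formula. The functions of a covariance matrix for which centering is a correction of bounded rank are determined.

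**AMS(MOS) subject classifications.** 15A09, 15A24, 16E50, 47A56, 65F60

The Sherman-Morrison-Woodbury identity [1],

$$(A+U_1GU_2^*)^{-1}=A^{-1}-A^{-1}U_1\,(G^{-1}+U_2^*A^{-1}U_1)^{-1}\,U_2^*A^{-1},\tag{1}$$

assembles a new inverse from a stored matrix, the update vectors and a small core matrix. Riedel [2] found an identity of the same shape for the Moore-Penrose inverse under rank augmenting updates, and used it to center covariance matrices. Related formulas appear in [3, 4]. Exact updates are also known for rational functions of a matrix [5, 6] and for formulas with ordinary inverses [7].

In this article, we determine all operations which have such an identity, among those respecting direct sums and unitary similarity. They are exactly the operations generated by matrix arithmetic and the Moore-Penrose inverse. In this sense, the passage from (1) to [2] was the only extension possible.

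The closest converse results known to us descend from Kronecker's theorem on Hankel matrices. They deduce the rationality of a power series, or of an operator in a fixed algebra, from the finite rank of a Hankel matrix or of certain commutators [8-11]. Here no series expansion or regularity is given, and the answer includes discontinuous operations.

Let $\mathcal H_n$ be the real vector space of tuples $X=(X_1,\dots,X_g)$ of Hermitian $n\times n$ matrices. An arbitrary complex square matrix is covered by using its Hermitian real and imaginary parts as two arguments. A *domain* $\mathcal D$ is a sequence of nonempty open sets $\mathcal D_n\subset\mathcal H_n$, $n\ge1$, closed under direct sums and unitary similarity. Examples are all tuples and all positive definite tuples. An *operation* on $\mathcal D$ assigns a complex $n\times n$ matrix $F(X)$ to each $X\in\mathcal D_n$, in such a way that

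$$F(X\oplus Y)=F(X)\oplus F(Y),\qquad F(WXW^*)=WF(X)W^*\quad(W\text{ unitary}).\tag{2}$$

These are the axioms of free function theory [12], with similarity weakened to unitary similarity.

We write $A^+$ for the Moore-Penrose inverse, and $A^-$ for any inner inverse, that is, any matrix with $AA^-A=A$. A *formula* is an operation obtained from $I,X_1,\dots,X_g$ by finitely many complex linear combinations, products, adjoints and Moore-Penrose inversions. A *pencil* is a block matrix

$$L(X)=L_0\otimes I+L_1\otimes X_1+\dots+L_g\otimes X_g$$

with constant, possibly rectangular, coefficients. For a constant column $b$ and row $c$, we abbreviate $b\otimes I$ and $c\otimes I$ to $b$ and $c$.

For $U$ of size $n\times k$ and $G\in\mathcal H_k$, let $X+UGU^*$ be the tuple with members $X_i+UG_iU^*$. We say that $F$ has an *update identity of order $d$* if, for every $n$ and $X\in\mathcal H_n$, there are $n\times n$ matrices $P_1,\dots,P_d$ such that every update of $X$ satisfies

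$$F(X+UGU^*)=F(X)+RMR^*,\qquad R=[P_1U,\dots,P_dU],\tag{3}$$

for some $dk\times dk$ matrix $M$. The $P_j$ may depend on $X$ in any way, and $M$ may depend on $X,U,G$ in any way. Both (1) and Riedel's identity have the shape (3), with $U=[U_1,U_2]$. In the latter, the $P_j$ are $A^+$, $(A^+)^*$, $I-AA^+$ and $I-A^+A$.

Finally, a subspace $K\subset\mathbb C^n$ is a *certificate* for a pair $(X,v)$, $v\in\mathbb C^n$, if $F(Y)v=F(X)v$ and $F(Y)^*v=F(X)^*v$ for every $Y\in\mathcal H_n$ whose members agree with those of $X$ on $K$.

**Theorem 1.** Let $F$ be an operation defined on all Hermitian tuples. The following are equivalent.

(a) $F$ has an update identity of some finite order.

(b) For some $d$, every pair $(X,v)$ has a certificate of dimension at most $d$.

(c) There are a pencil $L$ and constant vectors $b,c$ such that $F(X)=cL(X)^+b$ for all $X$.

(d) $F$ is a formula.

(e) $F$ has an identity (3) in which the $P_j$ are fixed formulas in $X$, and the $k\times k$ blocks of $M$ are fixed formulas in the $G_i$ and in finitely many matrices $U^*Q_l(X)U$, each $Q_l$ being a formula.

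Proof: Clearly (e) implies (a). Given (a), let $K$ be the span of the vectors $P_j^*v$. A tuple agreeing with $X$ on $K$ has the form $X+UGU^*$, with the columns of $U$ in $K^\perp$. Then $R^*v=0$, which gives (b).

The main point is that (b) implies (c). The Hermitian real and imaginary parts of $F$ satisfy (b), and representations (c) can be added by taking direct sums of pencils. We therefore assume that $F(X)$ is always Hermitian. We shall construct one linear system which defines $F(X)v$ for all $X$ and $v$. In module theory, maps defined in this way are called definable scalars [13].

Put $\nu=2+(g+1)d$. For vectors $v,w$ and an $n\times d$ matrix $z$, form the $n\times\nu$ matrix

$$E(X;v,w,z)=[\,v,\ w,\ z,\ X_1z,\ \dots,\ X_gz\,].$$

Partition $\nu\times\nu$ matrices accordingly, labelling the groups of $d$ indices by $[0],\dots,[g]$. Let $\mathcal B$ be the space of $\nu\times\nu$ matrices with $B_{[i][0]}=B_{[0][i]}$ for all $i$, and put $\omega(B)=B_{21}-B_{12}$. Because the $X_i$ are Hermitian,

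$$B=E(X;u,w',y)^*E(X;v,w,z)\quad\text{satisfies}\quad B\in\mathcal B,\quad \omega(B)=w'^*v-u^*w.\tag{4}$$

A *type* is a $\nu\times\nu$ matrix whose columns span the null space of some $E(X;v,F(X)v,z)$, where $X$ has size at least $2\nu$ and the columns of $z$ span a certificate for $(X,v)$.

*Step 1.* We claim that for any two types $\Lambda$ and $\Gamma$,

$$B\in\mathcal B,\quad B\Lambda=0,\quad\Gamma^*B=0\quad\Longrightarrow\quad\omega(B)=0.\tag{5}$$

Let $\Lambda$ come from $E=E(X;v,F(X)v,z)$ and $\Gamma$ from $E'=E(Y;u,F(Y)u,y)$. Denote the column spaces of $z,E,y,E'$ by $K,K',J,J'$. The two equations in (5) give $B=E'^*TE$ for some $T$. After scaling $B$, we may assume $\|T\|<1$. The condition $B\in\mathcal B$ says that $y^*(Y_iT-TX_i)z=0$ for all $i$.

Give $K'\oplus J'$ the inner product defined by the positive definite matrix

$$\begin{pmatrix}I&T^*\\T&I\end{pmatrix}.$$

By the last equation, the map $S_i=X_i\oplus Y_i$ from $K\oplus J$ to $K'\oplus J'$ is symmetric on its domain. If $\Pi$ is the orthogonal projection onto that domain, then $Z_i=S_i\Pi+(S_i\Pi)^*-\Pi S_i\Pi$ is a Hermitian extension of $S_i$. Here projections and adjoints refer to the new inner product.

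The space $K'\oplus J'$ has dimension at most $2\nu$ and contains $K'$ isometrically. Pad $Z$ with a zero summand up to the size of $X$, and extend the embedding of $K'$ to a unitary map. This identifies $Z\oplus0$ with a tuple which agrees with $X$ on $K$. Since $K$ is a certificate, (2) gives $F(Z)(v,0)=(F(X)v,0)$. In the same way, $F(Z)(0,u)=(0,F(Y)u)$. As $F(Z)$ is Hermitian, $u^*TF(X)v=u^*F(Y)Tv$. This is (5).

*Step 2.* Say that a matrix $\Lambda$ *fits* $(X,v)$ if the linear system

$$E(X;v,F(X)v,z)\,\Lambda=0\tag{6}$$

has a solution $z$. Every finite set of pairs is fitted by a common type. Indeed, take a certificate for their direct sum, padded to size at least $2\nu$, and read (6) one block row at a time.

Descending chains of algebraic sets terminate. We can therefore choose a finite set of pairs for which the Zariski closure of the set of common types is minimal. Let $\mathcal Z$ be an irreducible component of this closure. Adjoining another pair does not shrink the closure. Hence, for every pair $(X,v)$, the types in $\mathcal Z$ which fit it are Zariski dense in $\mathcal Z$.

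If a linear system with polynomial coefficients is solvable on a dense subset of an irreducible variety, it is solvable over the function field. To see this, take a point of the subset at which both the coefficient matrix and the augmented matrix have maximal rank. We use this fact twice.

First, let $\Lambda$ be the matrix of coordinate functions on $\mathcal Z$. For every $(X,v)$, the system (6) has a solution $z$ with entries in $\mathbb C(\mathcal Z)$.

Second, (5) says that $\omega$ is a linear combination of the entries of $B\Lambda$ and $\Gamma^*B$, regarded as functionals on $\mathcal B$. This is a system of at most $D=\nu^2$ equations, with coefficients linear in $(\bar\Gamma,\Lambda)$. It is solvable on a dense subset of the irreducible variety $\bar{\mathcal Z}\times\mathcal Z$, where the bar denotes complex conjugation. Cramer's rule gives a polynomial $q$ in $(\bar\Gamma,\Lambda)$, not identically zero on this variety, and polynomial matrices $\alpha,\beta$, all of degree at most $D$, such that

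$$q\,\omega(B)=\operatorname{tr}(\alpha B\Lambda)+\operatorname{tr}(\beta\Gamma^*B)\qquad(B\in\mathcal B;\ \Gamma,\Lambda\in\mathcal Z).\tag{7}$$

*Step 3.* We cannot simply specialize $\Lambda$ in (6), because the poles of $z$ depend on $X$. We apply a linear functional instead. Choose $\Lambda_0\in\mathcal Z$ such that $q(\cdot,\Lambda_0)$ is not identically zero on $\bar{\mathcal Z}$. Extend evaluation at $\Lambda_0$ from the polynomial functions to a $\mathbb C$-linear functional $\ell$ on $\mathbb C(\mathcal Z)$. Let $\mathcal P_j$ be the space of polynomial functions on $\mathcal Z$ of degree at most $j$.

Given $(X,v)$, take as unknowns a vector $w$ and a linear map $\zeta:\mathcal P_{D+1}\to\mathbb C^{n\times d}$. Put

$$E[p]=E(X;\ \ell(p)v,\ \ell(p)w,\ \zeta(p)),$$

denote its columns by $E[p]_r$, and impose the equations

$$\sum_{r=1}^{\nu}E[p\Lambda_{rs}]_r=0\qquad(p\in\mathcal P_D,\ 1\le s\le\nu).\tag{8}$$

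In fixed bases of $\mathcal P_D$ and $\mathcal P_{D+1}$, this system reads $L(X)\xi=bv$, with $w=c\xi$. The pencil $L$ and the vectors $b,c$ do not depend on $n$, $X$ or $v$. The system is solvable: take $w=F(X)v$ and $\zeta(p)=\ell(pz)$, where $z$ is the rational solution of (6).

Now let $(w,\zeta)$ be any solution, and let $u$ be any vector. Choose $\Gamma\in\mathcal Z$ which fits $(X,u)$ and has $q(\bar\Gamma,\Lambda_0)\ne0$. Thus $E'\Gamma=0$ for some $E'=E(X;u,F(X)u,y)$. With this $\Gamma$ fixed, (7) is an identity in $\mathcal P_{D+1}$.

By (4), $B[p]=E'^*E[p]$ is a linear map from $\mathcal P_{D+1}$ to $\mathcal B$. It is therefore a finite sum of maps $p\mapsto\lambda(p)B$, with $\lambda$ a functional and $B\in\mathcal B$. Applying each $\lambda$ to (7) and adding, we obtain

$$\omega(B[q])=\sum_{s,t}\sum_r B[\alpha_{st}\Lambda_{rs}]_{tr}+\sum_{r,s}(\Gamma^*B[\beta_{rs}])_{sr}.$$

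The first sum vanishes by (8), and the second because $E'\Gamma=0$. By (4), the left side equals $q(\bar\Gamma,\Lambda_0)\,u^*(F(X)v-w)$. Since $u$ was arbitrary, every solution has $w=F(X)v$. Taking the solution $\xi=L(X)^+bv$ proves (c).

The remaining implications are routine. We use Zlobec's identity [14],

$$A^+=A^*(A^*AA^*)^-A^*,\tag{9}$$

which is valid for every inner inverse. The formulas form a ring in which every element has an inner inverse. By von Neumann's theorem [15, Ch. 1], every matrix over such a ring has an inner inverse over that ring. Thus (9) shows that the Moore-Penrose inverse of a block matrix of formulas has formulas as its blocks. In particular, (c) implies (d).

To prove that (d) implies (e), call a function of $(X,U,G)$ a *correction* if it has the form $RMR^*$ described in (e). The sums of a formula in $X$ and a correction form an algebra closed under adjoints, and the corrections form an ideal in it. We show by induction on the formula that $F(X+UGU^*)\equiv F(X)$ modulo this ideal. Only the Moore-Penrose inverse needs an argument.

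Let $B\equiv A$, where $A$ is a formula in $X$. Then $N=B-BA^+B$ is a correction $RMR^*$. The matrix $N^-=R(R^*NR)^+R^*$ is also a correction. It is an inner inverse of $N$, because $N=(R^*)^+R^*N=NRR^+$. Direct multiplication (McCoy's device) now shows that

$$B^-=A^++(I-A^+B)N^-(I-BA^+)$$

is an inner inverse of $B$, and $B^-\equiv A^+$. Apply this construction to $B^*BB^*\equiv A^*AA^*$. Then (9) gives $B^+\equiv A^+$. □

Remark: Condition (b) says that a row and a column of $F(X)$, in any basis, can be verified from $d$ matrix-vector products with each $X_i$. The proof gives a pencil with at most $2\nu\,4^{\nu^2}$ block rows and columns. We do not claim that this bound is close to optimal.

We now discard the shape of the correction in (3) and retain only a bound on its rank. For nonnegative integers $C_1,\dots,C_g$ with sum $C$, consider the condition

$$\operatorname{rank}(F(X)-F(Y))\le\sum_iC_i\operatorname{rank}(X_i-Y_i)\qquad(X,Y\in\mathcal D_n,\ n\ge1).\tag{10}$$

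A statement holds for *generic* $X\in\mathcal D_n$ if it holds outside the zero set of a nonzero polynomial on $\mathcal H_n$. The size bound $C+1$ in the next theorem has an analogue for commutator ranks in [11].

**Theorem 2.** Let $F$ be an operation on a domain $\mathcal D$, not necessarily continuous, which satisfies (10). There are a square pencil $L$ of size at most $C+1$, with $\operatorname{rank}L_i\le C_i$ for $1\le i\le g$, and constant vectors $b,c$, such that for every $n\ge n_0=24(C+1)^3$ and generic $X\in\mathcal D_n$, the matrix $L(X)$ is nonsingular and

$$F(X)=cL(X)^{-1}b.\tag{11}$$

Proof: *Step 1.* We show that, for each $n\ge1$, the entries of $F$ are generically rational functions on $\mathcal D_n$.

We first pass from differences to commutators, as in the theory of operator Lipschitz functions [16]. Let $X,Y\in\mathcal D$ have any sizes, and let $T$ map the space of $X$ to that of $Y$. Put

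$$S=\begin{pmatrix}0&T^*\\T&0\end{pmatrix},\qquad W=(S-\mathrm iI)(S+\mathrm iI)^{-1}.$$

The matrix $W=I-2\mathrm i(S+\mathrm iI)^{-1}$ is unitary, and $\operatorname{rank}(WAW^*-A)=\operatorname{rank}(SA-AS)$ for every $A$. Applying (10) to $X\oplus Y$ and its conjugate by $W$ gives

$$\operatorname{rank}(F(Y)T-TF(X))\le2\sum_iC_i\operatorname{rank}(Y_iT-TX_i).\tag{12}$$

Let $h_j$ be the dimension of the space of polynomials of degree at most $j$ on $\mathcal H_n$. Choose $h_j$ nodes in $\mathcal D_n$ on which interpolation by these polynomials is uniquely solvable. Let $X$ be the direct sum of the nodes. Its space is identified with the $\mathbb C^n$-valued polynomials $p$ of degree at most $j$. Then $F(X)$ sends $p$ to the interpolant $\tilde p$ of the function $Fp$.

Let $Y$ be the direct sum of any finite subset of $\mathcal D_n$, and let $T$ be evaluation on that subset. Each $Y_iT-TX_i$ annihilates the polynomials of degree less than $j$. By (12), the $p$ for which $Fp=\tilde p$ on the subset form a subspace of codimension at most $2Cn(h_j-h_{j-1})$. These subspaces decrease as the subset grows, so the same bound holds for the $p$ with $Fp=\tilde p$ on all of $\mathcal D_n$.

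For large $j$ we have $2Cn^2(h_j-h_{j-1})<h_j$. There is then a nonzero scalar polynomial $q$ whose products with all $n$ coordinate vectors belong to this last subspace. Hence

$$qF\ \text{ is a polynomial matrix on }\mathcal D_n.\tag{13}$$

*Step 2.* Call a block matrix

$$N(X)=N_0\otimes I+\sum_{i=1}^gN_i\otimes X_i+N_{g+1}\otimes F(X)$$

*admissible* if it has at most $C+2$ block columns, $\operatorname{rank}N_i\le C_i$ for $1\le i\le g$, and $\operatorname{rank}N_{g+1}\le1$. Such a matrix satisfies (10) with constants $2C_i$. We claim that its generic rank is $\mu n$ for all $n\ge n_0$, with one integer $\mu=\mu(N)$.

Divisibility by $n$ is a form of Amitsur's theorem on generic matrices. We prove it by the fixed point argument of [17]. By (13), the generic column space of $N(X)$ has a nonzero polynomial Plücker vector $\pi(X)$. Let $\Theta$ be the diagonal matrix of successive $n$-th roots of unity, and let $\Sigma$ be the cyclic shift. Use the coefficients of the $X_i$ in the basis $\Theta^r\Sigma^s$ as variables. Conjugation by $\Theta$ or $\Sigma$ multiplies each variable by a root of unity.

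Let $\pi_0$ be the vector coefficient of the lexicographically leading monomial of $\pi$. It satisfies the Plücker relations, so it represents a subspace whose dimension is the generic rank. For $W=\Theta,\Sigma$, equation (2) shows that $\pi(WXW^*)$ is proportional to the image of $\pi(X)$ under the exterior power of $I\otimes W$. Comparing leading coefficients, we see that the subspace is invariant under $I\otimes\Theta$ and $I\otimes\Sigma$. Since $\Theta$ and $\Sigma$ generate all $n\times n$ matrices, its dimension is $\mu_nn$ for an integer $\mu_n\le C+2$.

Now take a generic tuple of size $n+1$ near a direct sum of tuples of sizes $n$ and $1$. Each of its members differs from its block diagonal part by rank at most two. Therefore $|(n+1)\mu_{n+1}-n\mu_n|\le4C+(C+2)$, and so $n|\mu_{n+1}-\mu_n|\le6C+4$. This proves the claim.

It follows that $N$ has a $\mu\times\mu$ block submatrix which is generically nonsingular for $n\ge n_0$. Choose a maximal set of block columns with generically full column rank. Any further block column raises the generic rank by a multiple of $n$ smaller than $n$, hence by zero. Then choose block rows in the same way.

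*Step 3.* Fix $n=n_0$ and a point $X\in\mathcal D_n$ with $q(X)\ne0$. Put $f=F(X)$ and $m=2C+2$, so that $n_0=3m^3$. We construct a pencil which represents $f$ at this one point, up to an error of small rank.

Let $\Phi_i$ be the derivative of $F$ at $X$ with respect to $X_i$, extended complex linearly to all matrices. Differentiating the unitary invariance in (2) gives, for every $T$,

$$fT-Tf=\sum_i\Phi_i(X_iT-TX_i).\tag{14}$$

By (10), the bilinear expression $M(x,y)=\Phi_i(xy^T)$ has rank at most $C_i$ when $y=\bar x$. Its minors are polynomials, so the same bound holds for all $x,y$.

Following Flanders [18], choose a value $M_0=M(x_0,y_0)$ of maximal rank, and put $\Pi_i=I-M_0M_0^+$ and $\Pi_i'=I-M_0^+M_0$. For small $t$, the Schur complement in $M(x_0+tx,y_0+ty)$ of the block corresponding to $M_0$ is zero. The part of its $t^2$ coefficient which is bilinear in $x,y$ gives

$$\Pi_iM(x,y)\Pi_i'=\Pi_i\big[M(x,y_0)M_0^+M(x_0,y)+M(x_0,y)M_0^+M(x,y_0)\big]\Pi_i'.$$

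Write $M_0^+$ as a sum of $C_i$ matrices of rank at most one. We obtain matrices $P_{ij},Q_{ij},P'_{ij},Q'_{ij}$ such that, for every $H$,

$$\Pi_i\Phi_i(H)\Pi_i'=\Pi_i\sum_{j=1}^{C_i}\big(P_{ij}HQ_{ij}+P'_{ij}H^TQ'_{ij}\big)\Pi_i'.\tag{15}$$

Let $\Pi$ be the orthogonal projection onto the intersection of the ranges of the $\Pi_i$, and define $\Pi'$ likewise. Each has nullity at most $C$. Put

$$\Psi(T)=\Pi\Big(fT-Tf-\sum_{i,j}P_{ij}(X_iT-TX_i)Q_{ij}\Big)\Pi'.$$

This is a sum of $m$ terms of the form $ATB$. Hence the linear maps $x\mapsto\Psi(xy^T)v$, as $y$ and $v$ vary, span a space of dimension at most $m$. By (14) and (15), $\Psi(T)$ is also a sum of at most $m$ terms of the form $AT^TB$, so each of these maps has rank at most $m$. Thus the ranges of all the $\Psi(T)$ lie in one subspace of dimension at most $m^2$.

Multiply $\Pi$ on the left by the orthogonal projection annihilating this subspace. Now $\Pi$ has nullity at most $C+m^2$ and $\Psi=0$, which means that

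$$\Pi f\otimes\Pi'-\Pi\otimes f\Pi'=\sum_{i,j}\big(\Pi P_{ij}X_i\otimes Q_{ij}\Pi'-\Pi P_{ij}\otimes X_iQ_{ij}\Pi'\big).\tag{16}$$

We turn this into a linear system, as in the zigzag lemma [19]. Let the columns of an $m\times m$ matrix $\Lambda$ span the linear relations among the $m$ matrices $\Pi',\ f\Pi',\ Q_{ij}\Pi',\ X_iQ_{ij}\Pi'$. Impose the same relations on vectors:

$$[\,v,\ w,\ (z_{ij}),\ (X_iz_{ij})\,]\,\Lambda=0.\tag{17}$$

Write (17) as $L_\Lambda(X)\xi=b_\Lambda v$, where $\xi=(w,(z_{ij}))$ and $w=c\xi$. The pencil has $C+1$ block columns, and $X_i$ occurs in at most $C_i$ of them.

If $v$ is in the range of $\Pi'$, then $w=fv$, $z_{ij}=Q_{ij}v$ solves (17). Conversely, for any solution, there is a linear map sending the $m$ matrices to the $m$ vectors. Applying it to the second factors in (16) gives $\Pi(fv-w)=0$. Define

$$\hat L_\Lambda(X)=\begin{pmatrix}L_\Lambda(X)&b_\Lambda\\c&F(X)\end{pmatrix},\qquad\delta_\Lambda(X)=\operatorname{rank}\hat L_\Lambda(X)-\operatorname{rank}L_\Lambda(X).$$

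By the two facts just proved, adjoining $b_\Lambda$ raises the rank by at most $C$, and adjoining the last block row raises it by at most $C+m^2$. Thus

$$\delta_\Lambda(X)\le2C+m^2.\tag{18}$$

*Step 4.* We remove the dependence of $\Lambda$ on $X$. On a ball in $\mathcal D_n$ where $q\ne0$, condition (18) is semialgebraic in $(X,\Lambda)$. A semialgebraic family of nonempty sets has a semialgebraic selection, and such a selection is continuously differentiable on a dense open set [20, Chs. 6, 7]. On a smaller ball, we may therefore choose a continuously differentiable $\Lambda(X)$ which satisfies (18) and whose derivative has constant real rank $r\le2m^2$.

A level set $\Lambda(X)=\Lambda$ is then a manifold of codimension $r$. The tuples with just one nonzero member, of rank one, span $\mathcal H_n$. Choose $r$ of them spanning a complement to a tangent space of the level set. By the inverse function theorem, every $X$ in some open set differs from a point of the level set by at most $r$ rank one changes. Each contributes at most $3C$ to the change in $\delta_\Lambda$. On this open set,

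$$\delta_\Lambda(X)\le2C+m^2+6Cm^2<3m^3=n.$$

Both $L_\Lambda$ and $\hat L_\Lambda$ are admissible, so Step 2 gives $\mu(L_\Lambda)=\mu(\hat L_\Lambda)=\mu$. If $\mu=0$, then $F$ vanishes generically for $n\ge n_0$, and we take $L=I$, $b=0$. Otherwise, let $L$ be a generically nonsingular $\mu\times\mu$ block submatrix of $L_\Lambda$, and retain the corresponding entries of $b_\Lambda$ and $c$. For every $n\ge n_0$, the Schur complement of $L$ in $\hat L_\Lambda$ vanishes generically. Its last block is $F-cL^{-1}b$. □

Remark: For $g\ge2$, condition (10) does not imply that $F$ is a formula. For real $t$, let $\Pi_t$ be the orthogonal projection onto the null space of $X_1-tX_2$. Apart from finitely many $t$, it is a bounded rational function of $t$, so

$$F(X_1,X_2)=\lim_{t\to0}\Pi_t$$

defines an operation. If two matrices differ by rank $r$, their null spaces share a subspace of codimension at most $r$ in each. Hence (10) holds with $C_1=C_2=2$.

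Take an orthonormal basis $e_0,\dots,e_d,f_1,\dots,f_d$, and put

$$X_1=\sum_{j=1}^d(f_je_j^*+e_jf_j^*),\qquad X_2=\sum_{j=1}^d(f_je_{j-1}^*+e_{j-1}f_j^*).$$

The null space of $X_1-tX_2$ is spanned by $z_t=\sum_jt^je_j$, so $F(X)e_0=e_0$. If $\dim K\le d$, some nonzero $u$ in the span of the $e_j$ is orthogonal to $K$. For small $t\ne0$ we have $z_t^*u\ne0$, and this makes $X_1+uu^*-tX_2$ nonsingular. Thus $F(X_1+uu^*,X_2)=0$, and $K$ is not a certificate for $(X,e_0)$. Since $d$ is arbitrary, Theorem 1 shows that $F$ is not a formula.

For continuous operations, the exceptional set and the restriction on $n$ disappear, and the constants in (10) are matched exactly. The last part of the proof excludes hidden singularities of a minimal pencil. Earlier results of that kind, for functions assumed to be rational, are in [21-23].

**Theorem 3.** A continuous operation $F$ on a domain $\mathcal D$ satisfies (10) if and only if $F(X)=cL(X)^{-1}b$ for all $X\in\mathcal D$, where $L$ is a square pencil which is nonsingular throughout $\mathcal D$ and has $\operatorname{rank}L_i\le C_i$ for $1\le i\le g$. The size of $L$ may be taken to be at most $C+1$.

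Proof: Sufficiency follows from

$$F(X)-F(Y)=cL(X)^{-1}\Big(\sum_iL_i\otimes(Y_i-X_i)\Big)L(Y)^{-1}b.$$

For necessity, assume $F\ne0$, and take a pencil of least size $s$ with the properties in Theorem 2. Let $\mathcal D'$ be the part of $\mathcal D$ where it is nonsingular. By continuity, (11) holds on $\mathcal D'$ in all sizes $n\ge n_0$. By taking direct sums of copies, it holds there in every size. We must show that $\mathcal D'=\mathcal D$.

The $s$ blocks of $L^{-1}b$ are linearly independent functions on $\mathcal D'$. Otherwise, after a constant change of the unknowns, one block would vanish. We could delete its block column and select $s-1$ block rows as in Step 2 of Theorem 2, contrary to minimality. By taking adjoints, the blocks of $cL^{-1}$ are independent as well. A finite direct sum therefore provides $Y\in\mathcal D'$, of size at least $n_0$, and a vector $h$, such that

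$$u\mapsto(I\otimes h^*)L(Y)^{-1}bu\ \text{ is onto }\mathbb C^s,\qquad\lambda\mapsto cL(Y)^{-1}(\lambda\otimes h)\ \text{ is one-to-one on }\mathbb C^s.\tag{19}$$

Suppose $X\in\mathcal D$ and $L(X)\xi=0$ with $\xi\ne0$. There are an index $i\ge1$ and a vector $x$ such that $\lambda=(L_i\otimes x^*)\xi\ne0$. If not, all of $L_0,\dots,L_g$ would have a common null vector, and $L(Y)$ would be singular.

For real $\epsilon$, let $Z(X',\epsilon)$ be $X'\oplus Y$ with the off-diagonal blocks $\epsilon xh^*$ and $\epsilon hx^*$ inserted in its $i$-th member. Then

$$L(Z(X',\epsilon))(\xi',\eta)=\big(L(X')\xi'+\epsilon(L_i\otimes xh^*)\eta,\ \ L(Y)\eta+\epsilon(L_i\otimes hx^*)\xi'\big).\tag{20}$$

We first show that $L^{-1}b$ is bounded on $\mathcal D'$ near each point of $\mathcal D$. If not, there are $X^j\to X$ and a vector $v$ such that $\xi^j=L(X^j)^{-1}bv$ tends to infinity in norm, and $\xi^j/\|\xi^j\|$ tends to a null vector $\xi$ of $L(X)$. Choose $i,x,\lambda$ as above. Choose $\epsilon_j$ with $\epsilon_j\|\xi^j\|\to1$ such that $L$ is nonsingular at $Z^j=Z(X^j,\epsilon_j)$; only finitely many values are excluded for each $j$. Then $Z^j\to X\oplus Y$ and $\lambda^j=\epsilon_j(L_i\otimes x^*)\xi^j\to\lambda$.

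By (19), there is a convergent sequence $u^j\to u$ for which

$$\eta^j=L(Y)^{-1}(bu^j-\lambda^j\otimes h)\quad\text{satisfies}\quad(I\otimes h^*)\eta^j=0.$$

Now (20) gives $L(Z^j)(\xi^j,\eta^j)=b(v,u^j)$. Thus the second component of $F(Z^j)(v,u^j)$ is $F(Y)u^j-cL(Y)^{-1}(\lambda^j\otimes h)$. By continuity at $X\oplus Y$, it tends to $F(Y)u$. Hence $cL(Y)^{-1}(\lambda\otimes h)=0$, contrary to (19).

The same argument applied to $F^*$ shows that $cL^{-1}$ is locally bounded. Finally, let $\xi$ be any nonzero null vector of $L(X)$, $X\in\mathcal D$, and choose $i,x,\lambda$ again. Since $\mathcal D'$ is dense near $X\oplus Y$, there is a constant $\kappa$ such that $\|c\zeta\|\le\kappa\|L(Z)\zeta\|$ for all $\zeta$ and all $Z$ near $X\oplus Y$. Take

$$Z=Z(X,\epsilon),\qquad\zeta=\big(\xi,\ -\epsilon L(Y)^{-1}(\lambda\otimes h)\big).$$

By (20), $L(Z)\zeta=O(\epsilon^2)$. By (19), the second component of $c\zeta$ is $\epsilon$ times a fixed nonzero vector. This is a contradiction. □

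Thus every continuous operation satisfying (10) is updated, with no loss in rank, by applying the classical identity to a single nonsingular block matrix.

We apply these results to the centering problem of [2]. Suppose that the $i$-th of $g$ samples has $N_i$ observations of $n$ variables, with mean $\bar x_i$. Its raw and centered matrices of sums of squares and products are related by

$$S_i=\tilde S_i+N_i\bar x_i\bar x_i^*.$$

This is an update with $k=g$. By Theorem 1(e), every formula in these matrices, such as the parallel sum $S_1(S_1+S_2)^+S_2$, has a centering identity which is valid whatever the ranks. Once a fixed number of $n\times n$ matrices have been stored, the correction takes $O(n^2)$ operations in exact arithmetic.

Conversely, let $F$ be an operation on positive definite tuples which changes by rank at most $C_i$ whenever a mean term is added to its $i$-th argument. Two positive definite matrices differing by rank $r$ can be brought to a common matrix by $r$ such additions in all. Hence (10) holds, and Theorem 2 describes $F$ generically. If $F$ is continuous, Theorem 3 describes it everywhere.

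For one sample, there is a complete answer without continuity. Let $f$ be any complex function on $[0,\infty)$. Then the rank of $f(\tilde S+xx^*)-f(\tilde S)$ is bounded, over all sizes, all positive semidefinite $\tilde S$ and all $x$, if and only if $f$ agrees with a rational function outside a finite set.

Necessity is (13) with $n=1$. For sufficiency, choose polynomials $p$ and $q\ne0$ with $qf=p$ on all of $[0,\infty)$. Summing over the distinct nonnegative roots $\lambda$ of $q$, we have

$$f(S)=p(S)q(S)^++\sum_\lambda f(\lambda)\big(I-(S-\lambda I)(S-\lambda I)^+\big),$$

and Theorem 1 applies. The Moore-Penrose and ridge inverses are of this kind. The whitening matrix $S^{-1/2}$, the logarithm, and the inverse truncated at a positive threshold are not.

In conclusion, among everywhere defined operations satisfying (2), an update identity of finite order exists precisely for the formulas in the Moore-Penrose inverse, and the continuous ones need only the ordinary inverse. For $g\ge2$, we have not classified the values at nongeneric tuples of discontinuous operations which satisfy only (10).
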